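# Control Capacity of Linear Gaussian Systems in Continuous Time: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy dynamic system is a channel from its control trajectory to its final observation. The capacity of this channel is called *empowerment*. For linear systems with Gaussian noise and a limited control energy, Tiomkin, Polani and Tishby express it through a decomposition of the controllability Gramians and a water-filling equation.

We give a short, self-contained proof of this solution in a corrected form, for open-loop controls and nonsingular output noise. The proof rests on one number, which both bounds the distance to capacity and is a slope of the objective. It establishes global optimality, also against non-Gaussian controls, and needs no controllability assumption. The correction is necessary: the ordinary eigenvectors of the Gramian, prescribed in the original solution, miss the capacity already for a linearized pendulum. The Gramian should be diagonalized in coordinates that whiten the output.

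*Index Terms:* Information capacity, empowerment, controllability Gramian, water-filling.

## I. Introduction

Control theory measures the influence of an actuator by the states it can reach with a given energy. Information theory measures the influence of a transmitter by the signals a receiver can tell apart. For a linear system with Gaussian noise, the first measure is described by the controllability Gramian and the second by water-filling. This paper gives a short passage from one to the other.

### A. Empowerment

Empowerment was introduced in [2] as a task-independent utility for agents; see [3] for a survey. Tiomkin, Polani and Tishby [1] studied it for partially observed linear systems in continuous time. They expand the control in an infinite orthonormal series, form a Lagrangian with three kinds of multipliers, split the information by the chain rule, and take functional derivatives. This yields necessary conditions on the expansion functions, but not their optimality. Later work treats nonlinear and multi-agent systems by linearizing in discrete time and invoking the Gaussian channel formula [4], [5].

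The closest general results come from communication theory. A single Gaussian channel is classically split into parallel scalar channels, followed by a Kuhn–Tucker computation [6], [7]. Independent actuators form a multiple-access channel, whose sum capacity is characterized in finite dimensions by convex programming duality [8], [9]. Our theorem could be assembled from these results after a reduction to finite dimensions, and we claim no novelty for the finite-dimensional water-filling conditions. Our contribution is a direct proof that invokes none of these results, together with the correction to [1]. Beyond linear algebra, the proof uses Gibbs' inequality and one derivative at a maximum.

The ideas have the following sources. Lemma 3.1 is the minimum-energy control of [10]. Bounding capacity by a trial output distribution is classical [11]. Our number $\Delta$ is the sum-power form of the duality gap in [8]. Reading it as the slope towards a single mode is the argument behind the Kiefer–Wolfowitz equivalence theorem in experimental design [12]. The iteration in Section VI-D is from [9], and its analysis follows the Frank–Wolfe method [13].

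Section II states the problem and the theorem. Section III reduces the control to a vector, Section IV bounds the information, and Section V shows that the bound is attained. Section VI reads off the optimality equations and gives the algorithm. Section VII treats the limits, Section VIII gives the counterexample, and Section IX concludes.

## Main Result

Suppose that the output noise is nonsingular and that the control affects the output. Theorem 2.1 shows that the capacity is attained by a Gaussian control with at most $n$ orthonormal modes per actuator, where $n$ is the state dimension. As in [1], the states reached by these modes decompose the Gramian, and their variances solve a water-filling equation. We add one orthogonality condition, and with it *every* solution of the equations is a global optimum.

Two assertions of [1] are false as written, and we prove corrected versions of them.

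* Water-filling over the ordinary eigenvectors of the Gramian, [1, Eq. (72)], gives in general only a lower bound on the capacity.
* The linear decay of the capacity as $T\to0$ can fail at fixed energy. It holds when the energy is proportional to $T$, under the nondegeneracy assumptions of Corollary 7.2.

## Notation

We write $X'$ for the transpose, $|X|$ for the determinant, and $\|\cdot\|$ for the Euclidean norm. The relations $X\succeq0$ and $X\succ0$ mean positive semidefinite and positive definite. Differential entropy is $h(\cdot)$, and $1/0=\infty$. Information is in nats, including the factor $\frac12$ that [1] omits.

## II. Problem Definition

Consider the system

$$\dot x=Ax+\sum_{m=1}^pB_mu_m+G\eta,\qquad x(0)=0,\qquad y=Cx(T)+F\nu(T),$$

with $x\in\mathbb R^n$ and $y\in\mathbb R^d$. The process noise $\eta$ is white Gaussian with intensity $\sigma_\eta$. Following [1], the independent Gaussian sensor noise $\nu(T)$ has covariance $\sigma_\nu TI$. Put

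$$w_m(t)=e^{A(T-t)}B_m,\qquad W_m=\int_0^Tw_m(t)w_m(t)'\,dt,\qquad \Sigma_\eta=\sigma_\eta\int_0^Te^{At}GG'e^{A't}dt .$$

Then

$$y=\sum_mC\int_0^Tw_m(t)u_m(t)\,dt+\xi,\tag{1}$$

where $\xi$ is Gaussian with mean zero and covariance $\Sigma_n=C\Sigma_\eta C'+\sigma_\nu TFF'$.

A random control is *admissible* if $u_1,\dots,u_p$ and the noises are mutually independent and

$$\sum_m\mathbf E\int_0^T\|u_m(t)\|^2dt\le P .$$

The capacity $\mathcal C=\mathcal C(P,T)$ is the supremum of $I[u(\cdot);y]$ over admissible controls. We do not require the control to be Gaussian. The optimum will be Gaussian, so it also solves the Gaussian problem of [1].

Each block of $B=[B_1\cdots B_p]$ may have several columns. With $p=1$, the control components may be correlated, which is the problem posed in [1, Sec. II]. With one column per block they are independent, as assumed from [1, Sec. III] onwards.

Given vectors $z_{im}\in\mathbb R^n$ and variances $\sigma_{im}\ge0$, for $1\le i\le n$ and $1\le m\le p$, define

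$$\Sigma_y=\Sigma_n+\sum_{i,m}\sigma_{im}Cz_{im}z_{im}'C',$$

$$\Sigma_{y|im}=\Sigma_y-\sigma_{im}Cz_{im}z_{im}'C',\qquad a_{im}=z_{im}'C'\Sigma_{y|im}^{-1}Cz_{im}.$$

The optimality equations, with a further unknown $\lambda>0$, are

$$W_m=\sum_{i=1}^nz_{im}z_{im}',\tag{2}$$

$$z_{im}'C'\Sigma_y^{-1}Cz_{jm}=0\qquad(i\ne j),\tag{3}$$

$$\sigma_{im}=\max\Big(0,\frac1\lambda-\frac1{a_{im}}\Big),\qquad\sum_{i,m}\sigma_{im}=P.\tag{4}$$

Equations (2) and (4) are the Gramian decomposition and the water-filling equation of [1]. Equation (3) is the added condition.

**Theorem 2.1.** *Assume that $\Sigma_n\succ0$, $P>0$, and $CW_m\neq0$ for some $m$.*

*(a) Equations (2)–(4) have a solution.*

*(b) For every solution,*

$$\mathcal C=\frac12\ln\frac{|\Sigma_y|}{|\Sigma_n|}.\tag{5}$$

*The capacity is attained by $u_m(t)=\sum_{i:\,\sigma_{im}>0}u_{im}g_{im}(t)$, with independent coefficients $u_{im}\sim\mathcal N(0,\sigma_{im})$ and*

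$$g_{im}(t)=\lambda^{-1}w_m(t)'C'\Sigma_y^{-1}Cz_{im}.\tag{6}$$

*For each $m$, the functions in this sum are orthonormal on $[0,T]$.*

*(c) If $p=1$, let $\alpha_i$ be the positive eigenvalues of $\Sigma_n^{-1}CW_1C'$. Then*

$$\mathcal C=\frac12\sum_i\max\Big(0,\ln\frac{\alpha_i}\lambda\Big),\qquad\text{where}\quad\sum_i\max\Big(0,\frac1\lambda-\frac1{\alpha_i}\Big)=P.\tag{7}$$

If $P=0$, or if every $CW_m$ vanishes, the control does not affect $y$ and $\mathcal C=0$.

## III. Control Process Representation

The output sees each control trajectory through only $n$ numbers. Put $L_m=CW_m^{1/2}$.

**Lemma 3.1.** *The capacity $\mathcal C$ equals the capacity of the vector channel*

$$y=\sum_mL_ms_m+\xi,\qquad\sum_m\mathbf E\|s_m\|^2\le P,\tag{8}$$

*in which $s_1,\dots,s_p\in\mathbb R^n$ and $\xi$ are independent.*

*Proof.* Fix $m$ and omit it from the notation. If $Wa=0$, then $\int_0^T\|w(t)'a\|^2dt=0$. Hence the columns of $w(t)$ lie in the range of $W$. Put $\phi(t)=W^{-1/2}w(t)$, with the inverse taken on that range, and define an operator and its adjoint by

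$$Ju=\int_0^T\phi(t)u(t)\,dt,\qquad(J^*s)(t)=\phi(t)'s .$$

Then $JJ^*=\int_0^T\phi\phi'\,dt$ is the orthogonal projection onto the range of $W$. So $J$ and $J^*$ have norm at most one, and $J^*$ is isometric on that range. Moreover,

$$C\int_0^Twu\,dt=LJu,\qquad LJJ^*=L .$$

Thus $s_m=J_mu_m$ turns an input of (1) into an input of (8), and $u_m=J_m^*s_m$ does the reverse. Both substitutions preserve independence and the output $y$, and neither increases the energy. In both channels the information is $h(y)-h(\xi)$. ∎

## IV. Mutual Information

Let $\mathcal Q$ be the compact convex set of tuples $Q=(Q_1,\dots,Q_p)$ with $Q_m\succeq0$ and $\sum_m\mathbf{Tr}\,Q_m=P$. For $Q\in\mathcal Q$, put

$$S=\Sigma_n+\sum_mL_mQ_mL_m',\qquad f(Q)=\ln\frac{|S|}{|\Sigma_n|},\qquad K_m=L_m'S^{-1}L_m .$$

Let $\kappa>0$ be the largest eigenvalue occurring in $K_1,\dots,K_p$, and define

$$\Delta(Q)=\kappa P-\sum_m\mathbf{Tr}\{K_mQ_m\}=\sum_m\mathbf{Tr}\{(\kappa I-K_m)Q_m\}.\tag{9}$$

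For $X,Y\succeq0$, the trace of $XY$ is the squared Frobenius norm of $X^{1/2}Y^{1/2}$. It is therefore nonnegative, and it vanishes only if $XY=0$. In particular $\Delta\ge0$.

**Lemma 4.1.** *For every $Q\in\mathcal Q$,*

$$f(Q)\le2\mathcal C\le f(Q)+\Delta(Q).$$

*Proof.* Independent inputs $s_m\sim\mathcal N(0,Q_m)$ give $y\sim\mathcal N(0,S)$ and information $f(Q)/2$. This proves the lower bound.

Now take any input of (8). We may subtract its mean, which preserves the information and does not increase the energy. Let $q$ be the density of $\mathcal N(0,S)$. Gibbs' inequality $h(y)\le-\mathbf E\ln q(y)$, that is, the nonnegativity of relative entropy [14], gives

$$2\big(h(y)-h(\xi)\big)\le f(Q)+\mathbf E[y'S^{-1}y]-d .$$

By independence,

$$\mathbf E[y'S^{-1}y]=\mathbf{Tr}\{S^{-1}\Sigma_n\}+\sum_m\mathbf E[s_m'K_ms_m]\le\mathbf{Tr}\{S^{-1}\Sigma_n\}+\kappa P .$$

Subtracting $d=\mathbf{Tr}\{S^{-1}S\}=\mathbf{Tr}\{S^{-1}\Sigma_n\}+\sum_m\mathbf{Tr}\{K_mQ_m\}$ from the right side leaves $\Delta(Q)$. ∎

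## V. Optimization Problem

The error term $\Delta$ is also the rate at which $f$ grows when energy is moved into the best single mode.

**Lemma 5.1.** *A point $Q\in\mathcal Q$ maximizes $f$ if and only if $\Delta(Q)=0$. Such a point exists, and $2\mathcal C=\max_{\mathcal Q}f$.*

*Proof.* Choose an index $m$ and a unit vector $v$ with $K_mv=\kappa v$. Let $V\in\mathcal Q$ have $V_m=Pvv'$ and all other blocks zero. The derivative of $\ln|S+tD|$ at $t=0$ is $\mathbf{Tr}\{S^{-1}D\}$, so

$$\frac d{dt}f\big(Q+t(V-Q)\big)\Big|_{t=0}=\sum_k\mathbf{Tr}\{K_k(V_k-Q_k)\}=\Delta(Q).\tag{10}$$

Hence $\Delta=0$ at a maximizer, and a maximizer exists by compactness. Conversely, if $\Delta(Q)=0$, Lemma 4.1 gives $f(Q)=2\mathcal C\ge f(\tilde Q)$ for every $\tilde Q\in\mathcal Q$. ∎

## VI. Optimality Equations

It remains to write $\Delta=0$ in terms of modes.

### A. Expansion Variances

For any vectors $z_{im}$ and variances $\sigma_{im}\ge0$, put $c=Cz_{im}$ and $\kappa_{im}=c'\Sigma_y^{-1}c$. By definition, $\Sigma_y\Sigma_{y|im}^{-1}c=(1+\sigma_{im}a_{im})c$. Multiplying by $c'\Sigma_y^{-1}$ gives $a_{im}=(1+\sigma_{im}a_{im})\kappa_{im}$, or

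$$\frac1{\kappa_{im}}=\sigma_{im}+\frac1{a_{im}} .$$

The first equation in (4) is therefore equivalent to

$$\kappa_{im}\le\lambda,\quad\text{with equality if }\sigma_{im}>0.\tag{11}$$

When $c=0$, both conditions say that $\sigma_{im}=0$.

### B. Expansion Functions

Let $v_{1m},\dots,v_{nm}$ be an orthonormal basis of $\mathbb R^n$ for each $m$, and suppose that

$$z_{im}=W_m^{1/2}v_{im},\qquad Q_m=\sum_i\sigma_{im}v_{im}v_{im}' .\tag{12}$$

Then (2) holds, and $Cz_{im}=L_mv_{im}$ gives

$$\Sigma_y=S,\qquad z_{im}'C'\Sigma_y^{-1}Cz_{jm}=v_{im}'K_mv_{jm}.\tag{13}$$

*Proof of Theorem 2.1(a).* Take $Q$ with $\Delta(Q)=0$. Every term in the last sum of (9) vanishes, so $K_mQ_m=\kappa Q_m$. Transposing shows that $K_m$ and $Q_m$ commute. Choose a common orthonormal eigenbasis $v_{im}$, and define $z_{im}$ and $\sigma_{im}$ by (12). Then (13) gives (3) and shows that the $\kappa_{im}$ are the eigenvalues of $K_m$. They are at most $\kappa$. They equal $\kappa$ when $\sigma_{im}>0$, because $K_mQ_m=\kappa Q_m$. This is (11) with $\lambda=\kappa$, so (4) holds. ∎

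*Proof of Theorem 2.1(b).* By (2) and the polar decomposition, the square matrix $[z_{1m}\cdots z_{nm}]$ is $W_m^{1/2}$ times an orthogonal matrix. So the solution has the form (12), with $Q\in\mathcal Q$. By (3) and (13), $K_mv_{im}=\kappa_{im}v_{im}$. Since some variance is positive, (11) gives $\kappa=\lambda$ and

$$\Delta(Q)=\sum_{i,m}\sigma_{im}(\lambda-\kappa_{im})=0 .$$

Lemma 4.1 now gives (5). This value is attained by $s_m=\sum_iu_{im}v_{im}$, hence by the control $u_m=\sum_iu_{im}J_m^*v_{im}$. If $\sigma_{im}>0$, then

$$v_{im}=\lambda^{-1}K_mv_{im}=\lambda^{-1}W_m^{1/2}C'\Sigma_y^{-1}Cz_{im}.$$

Applying $J_m^*$ gives (6). These vectors lie in the range of $W_m$, where $J_m^*$ is isometric, so their images are orthonormal. ∎

### C. Water-Filling in Closed Form

*Proof of Theorem 2.1(c).* Omit the index $m$. In (12), take for the $v_i$ an orthonormal eigenbasis of $L'\Sigma_n^{-1}L$, with eigenvalues $\alpha_i\ge0$. The positive ones are those of $\Sigma_n^{-1}LL'=\Sigma_n^{-1}CWC'$. The vectors $c_i=\Sigma_n^{-1/2}Cz_i$ are orthogonal, with $\|c_i\|^2=\alpha_i$, and

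$$\Sigma_n^{-1/2}\Sigma_y\Sigma_n^{-1/2}=I+\sum_i\sigma_ic_ic_i' .$$

Whatever the variances, it follows that (3) holds, that $a_i=\alpha_i$, and that $|\Sigma_y|/|\Sigma_n|=\prod_i(1+\sigma_i\alpha_i)$. The second sum in (7) decreases continuously and strictly from $\infty$ to $0$ on $0<\lambda\le\max_i\alpha_i$. So exactly one $\lambda$ solves (4), and (5) becomes (7). ∎

This completes the proof of the theorem.

**Remark (the spectral decomposition).** By (2) and (3), the vectors $\Sigma_y^{-1/2}Cz_{im}$ are orthogonal for each $m$, and their outer products sum to $\Sigma_y^{-1/2}CW_mC'\Sigma_y^{-1/2}$. They thus form a spectral decomposition of the Gramian as seen at the whitened output. For $p=1$, the vectors $z_i$ can be found first and the variances afterwards, which is the separation proposed in [1].

**Remark (prescribed modes).** Lemmas 4.1 and 5.1 hold for the channel (8) with any matrices $L_m$ that are not all zero. Take these matrices to be the single columns $Cz_{im}$. Then $\Delta=0$ is exactly (11), so (4) characterizes the best variances for prescribed vectors $z_{im}$. This recovers [1, Eq. (57)].

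**Remark (the missing condition).** Lemma 6.2 of [1] checks that the scaled eigenvectors of $W_m$ satisfy [1, Eq. (66)]. That equation contains the factor $W_m-\sum_jz_{jm}z_{jm}'$, so every decomposition (2) satisfies it. The multipliers found in [1, App. A] are $\nu_{mij}=-\sigma_{im}z_{jm}'C'\Sigma_y^{-1}Cz_{im}$. Stationarity also requires them to be symmetric in $i$ and $j$, since the constraints indexed by $(i,j)$ and $(j,i)$ coincide. Symmetry forces (3) whenever $\sigma_{im}\ne\sigma_{jm}$, and it was not imposed there.

### D. Iterative Water-Filling

For $p>1$, condition (3) couples the modes to the variances. The averaged iteration of [9] updates both. From $Q\in\mathcal Q$, one step is as follows.

1. For each $m$, put $S_m=S-L_mQ_mL_m'$ and compute a spectral decomposition $L_m'S_m^{-1}L_m=\sum_i\alpha_{im}v_{im}v_{im}'$.
2. Put $R_m=\sum_i\max(0,1/\lambda-1/\alpha_{im})\,v_{im}v_{im}'$, with one $\lambda>0$ chosen so that $R\in\mathcal Q$.
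3. Replace $Q$ by $Q+(R-Q)/p$.

Once the Gramians and $\Sigma_n$ are known, a step uses only matrices of size at most $\max(n,d)$. By Lemma 4.1, $\Delta(Q)/2$ is a computable bound on the error of the estimate $f(Q)/2$.

**Proposition 6.1.** *Under the assumptions of Theorem 2.1, start from any point of $\mathcal Q$, and let $e_k=2\mathcal C-f(Q)$ after $k$ steps. Then, for $k\ge1$,*

$$0\le e_k\le\frac{4p\,\big(d+(d+e_0)^2\big)}k .$$

The proof is in the Appendix. Theorem 2.1 does not depend on it.

## VII. Asymptotic Analysis

For fixed $C$ and $P>0$, write $\mathcal C=\frac12\max_{\mathcal Q}f=\Phi(\Sigma_n,\{W_m\})$. This formula also holds when every $L_m$ vanishes. As a maximum over a fixed compact set, $\Phi$ is continuous on $\Sigma_n\succ0$, $W_m\succeq0$. It is unchanged when all its arguments are multiplied by the same positive number. We call $A$ *stable* if all its eigenvalues have negative real part.

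### A. Infinite Time Horizon

**Corollary 7.1.** *Fix $P>0$, and assume that $\Sigma_\eta(T)\succ0$ and $\Sigma_n(T)\succ0$ for all $T>0$.*

*(a) For every $A$, the capacity is bounded on $T\ge1$.*

*(b) If $A$ is stable and $\sigma_\nu=0$, the capacity has a finite limit as $T\to\infty$. Controls confined to $[T-t,T]$ give the same limit as $t\to\infty$ with $T\ge t$. If $A$ is stable and $\sigma_\nu FF'\succ0$, the limit is zero.*

*(c) If $y=x(T)$, the capacities for $A$ and $-A$ are equal. In particular, a finite limit also exists when $-A$ is stable.*

*Proof.* (a) By compactness, there is a $\beta$ with $W_m(r)\preceq\beta\Sigma_\eta(r)$ for all $m$ and all $r\in[1,2]$. Write $T=kr$ with $k$ an integer and $r\in[1,2]$. Then

$$W_m(T)=\sum_{j=0}^{k-1}e^{Ajr}W_m(r)e^{A'jr},$$

and the same identity holds for $\Sigma_\eta$. Hence $L_mL_m'\preceq\beta\Sigma_n$, or equivalently $L_m'\Sigma_n^{-1}L_m\preceq\beta I$. Since $\ln|I+X|\le\mathbf{Tr}\,X$ for $X\succeq0$, we get $f\le\beta P$.

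(b) The matrices $W_m(T)$ and $\Sigma_\eta(T)$ increase to the solutions of the Lyapunov equations

$$AX+XA'=-B_mB_m',\qquad AX+XA'=-\sigma_\eta GG',$$

respectively. Confining the control to $[T-t,T]$ only replaces $W_m(T)$ by $W_m(t)$. Continuity of $\Phi$ gives the first two claims. If $\sigma_\nu FF'\succ0$, then $\Sigma_n^{-1}\to0$ while the $L_m$ stay bounded, which gives the third.

(c) Replace $y$ by $e^{-AT}y$ and $u(t)$ by $u(T-t)$. This preserves information and energy, and it turns the channel (1) for $A$ into the channel for $-A$. ∎

### B. Infinitesimal Time Horizon and Time Constant

**Corollary 7.2.** *Assume that $N_0=\sigma_\eta CGG'C'+\sigma_\nu FF'\succ0$ and $CB\ne0$. For $P>0$, put $\mathcal C_0=\Phi(N_0,\{B_mB_m'\})$, which is finite and positive.*

*(a) At fixed energy $P$, the capacity tends to $\mathcal C_0$ as $T\to0$.*

*(b) At fixed power $\rho>0$, we have $\mathcal C(\rho T,T)=\frac12\rho\gamma T+o(T)$ as $T\to0$. Here $\gamma>0$ is the largest eigenvalue occurring in the matrices $B_m'C'N_0^{-1}CB_m$.*

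*(c) Let $\sigma_\nu=0$, and shift the poles by replacing $A$ with $A-I/\tau$. For fixed $P$ and $T>0$, the capacity tends to $\mathcal C_0$ as $\tau\downarrow0$.*

*Proof.* As $T\to0$, we have $\Sigma_n/T\to N_0$ and $W_m/T\to B_mB_m'$. This proves (a). It also shows that $\Sigma_n^{-1/2}L_m\to N_0^{-1/2}C(B_mB_m')^{1/2}$. For $P=\rho T$, therefore,

$$f(Q)=\sum_m\mathbf{Tr}\{L_m'\Sigma_n^{-1}L_mQ_m\}+O(T^2)$$

uniformly on $\mathcal Q$. The maximum of the sum is $\rho T(\gamma+o(1))$, which proves (b).

In (c), the integrands $e^{At}B_mB_m'e^{A't}$ and $e^{At}GG'e^{A't}$ of the Gramians acquire the factor $e^{-2t/\tau}$. The weight $(2/\tau)e^{-2t/\tau}$ concentrates at $t=0$, with mass tending to one. Hence $(2/\tau)W_m\to B_mB_m'$ and $(2/\tau)\Sigma_n\to N_0$. ∎

## VIII. Example

Consider a linearized pendulum with a torque input and an angle sensor:

$$A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\quad C=(1\ \ 0),\quad G=I,\quad F=1,\quad\sigma_\eta=\sigma_\nu=\tfrac12 .$$

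The system is controllable, $e^{At}B=(\sin t,\cos t)'$, and $\Sigma_n=T$. At $T=\pi/2$,

$$W=\begin{pmatrix}\pi/4&1/2\\1/2&\pi/4\end{pmatrix},$$

so (7) gives

$$\mathcal C=\frac12\ln\Big(1+\frac P2\Big).$$

The eigenvalues of $W$ are $\omega_\pm=\pi/4\pm1/2$, and the vectors prescribed in [1] are $z_\pm=\sqrt{\omega_\pm/2}\,(1,\pm1)'$. The output is scalar, so the best allocation for these vectors puts all the energy on $z_+$. It yields

$$\frac12\ln\Big(1+P\Big(\frac14+\frac1{2\pi}\Big)\Big)<\mathcal C\qquad\text{for every }P>0 .$$

Thus [1, Eq. (72)] does not give the capacity. For fixed $P$, continuity preserves the gap for the invertible sensor $C=\operatorname{diag}(1,\varepsilon)$, with $F=I$ and small $\varepsilon>0$.

With the velocity sensor $C=(0\ \ 1)$ instead, (7) gives

$$\mathcal C(P,T)=\frac12\ln\Big(1+P\Big(\frac12+\frac{\sin2T}{4T}\Big)\Big),$$

which tends to $\frac12\ln(1+P)>0$ as $T\to0$. The expansion in [1, Sec. VII-B] predicts zero because it treats $g_{im}(0)$ as independent of $T$. A function of unit energy on $[0,T]$, however, has root-mean-square value $T^{-1/2}$.

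## IX. Summary

For a linear system with nonsingular Gaussian output noise, the Gramian reduces each control trajectory to a vector. The number $\Delta$ then bounds the distance of a Gaussian input from capacity. It is also a slope of the objective, so it vanishes at the maximum. Written in terms of modes, the equation $\Delta=0$ is the water-filling solution of [1] with the added orthogonality condition (3). The same argument covers correlated and independent actuators.

## Appendix: Proof of Proposition 6.1

Consider one step from $Q$ to $Q^+$, and write $\Delta=\Delta(Q)$. For $U\in\mathcal Q$, define

$$\Psi(U)=\sum_m\ln\frac{|S_m+L_mU_mL_m'|}{|S|}.$$

The output covariance at $Q^+$ is the average of the $p$ matrices $S_m+L_mR_mL_m'$. Concavity of $\ln|\cdot|$ therefore gives

$$f(Q^+)-f(Q)\ge\Psi(R)/p.\tag{14}$$

The gradient of $\Psi$ at $R$ has the blocks $L_m'(S_m+L_mR_mL_m')^{-1}L_m$. The computation of Section VI-C, with $S_m$ in place of $\Sigma_n$, shows that these have eigenvectors $v_{im}$ and eigenvalues $\min(\alpha_{im},\lambda)$. The trace pairing of the gradient with any $U\in\mathcal Q$ is thus at most $\lambda P$, with equality at $R$. Since $\Psi$ is concave, $R$ maximizes it on $\mathcal Q$.

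Take $V$ as in (10), and put

$$X_m=S^{-1/2}L_mQ_mL_m'S^{-1/2},\qquad Y_m=S^{-1/2}L_mV_mL_m'S^{-1/2}.$$

These matrices are positive semidefinite, with $\sum_mX_m\preceq I$ and $\sum_m\mathbf{Tr}\{Y_m-X_m\}=\Delta$. Hence $Y_m-X_m\succeq-I$, and

$$\sum_m\mathbf{Tr}\{(Y_m-X_m)^2\}\le\sum_m\mathbf{Tr}\{X_m^2+Y_m^2\}\le d+(d+\Delta)^2=:M .$$

Apply $\ln(1+x)\ge x-x^2$, valid for $x\ge-\frac12$, to the eigenvalues of $t(Y_m-X_m)$. For $0\le t\le\frac12$, this gives

$$\Psi(R)\ge\Psi\big(Q+t(V-Q)\big)=\sum_m\ln|I+t(Y_m-X_m)|\ge t\Delta-t^2M .$$

Choose $t=\Delta/(2M)\le\frac12$. By (14),

$$f(Q^+)-f(Q)\ge\frac{\Delta^2}{4p\,\big(d+(d+\Delta)^2\big)} .$$

In particular, $e_k$ is nonincreasing. The right side increases with $\Delta$, and Lemma 4.1 gives $0\le e_k\le\Delta$ at the $k$-th iterate. Therefore

$$e_k-e_{k+1}\ge e_k^2/b,\qquad b=4p\,\big(d+(d+e_0)^2\big).$$

As long as $e_{k+1}>0$, dividing by $e_ke_{k+1}$ gives $1/e_{k+1}-1/e_k\ge1/b$. Summing these inequalities yields $e_k\le b/k$. ∎
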